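# Unigram or Bigram: Adam Learns the Markov Chains That Trap Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A weight-tied transformer trained on a Markov chain can settle in a bad local minimum that predicts the unigram distribution. Makkuva et al. traced this failure to the initialization, in a binary model with two or three scalar parameters, and looked for an initialization that works without knowledge of the data. We show that the standard Gaussian initialization already works, provided that the model is wide, the context is long, and the optimizer is Adam. Our model is a single-layer transformer with softmax attention and a smooth activation, in which all embeddings and weight matrices are trained. For every finite vocabulary and almost every transition kernel, full-batch Adam reaches the entropy rate to any given accuracy, in a number of steps independent of the width and the context length. For a binary vocabulary this holds for every positive kernel. From the same initialization, at a small enough scale, gradient descent converges to the unigram on an open set of chains, with or without momentum. The two optimizers therefore differ in the loss that they reach, and no amount of training closes the gap.

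## 1 Introduction

Markov chains are a useful test case for transformers because the optimal predictor is known. Even here training can fail: a single-layer transformer with tied embeddings may ignore its input and predict the stationary distribution [2].

Makkuva et al. [1] explain this failure for binary chains. They restrict the weights to a rank-one family, analyze the gradient flow of the remaining scalars, and find that a small initialization leads to the unigram when the chain tends to switch states. Their remedy is to initialize elsewhere. This leaves open what happens with unrestricted weights, with a larger vocabulary, and under Adam, the optimizer normally used for transformers.

We treat these three questions together and find that the optimizer changes the answer. Our contributions are the following.

- ***Global convergence of Adam:*** From the standard Gaussian initialization, Adam learns almost every Markov chain on any finite vocabulary (Thm. 3). We assume no low-rank structure, freeze no weights, and use a single step size.
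- ***Separation from gradient descent:*** On an open set of chains, gradient descent from the same initialization never improves on the unigram (Thm. 4 and Cor. 1). The earlier separations for next-token prediction that we know of concern speed.
- ***Convergence without a convergence assumption:*** Mean-field arguments usually show that the limit is optimal *if* the dynamics converge. For the limiting dynamics of Adam we assume neither convergence nor bounded weights (Thms. 1 and 2).

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The vocabulary is $[S]=\{1,\dots,S\}$ with $S\ge2$. Let $\Pi$ be the orthogonal projection of $\mathbb R^S$ onto $\mathcal V=\mathbf 1^\perp$. We identify $\mathcal Z=\{Z\in\mathbb R^{S\times S}:Z=\Pi Z\Pi\}$ with the linear maps of $\mathcal V$. The cross-entropy is $\mathrm{CE}(f,y)=\log\sum_{y'}e^{f_{y'}}-f_y$. Constants $C$ may change from line to line and never depend on the width, the context length, or the step size.

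## 2 Problem Setting

**Input data.** The sequence $(x_n)$ is a stationary Markov chain on $[S]$ whose kernel $P$ has positive entries. Its stationary law is $\pi$, and $J(x,y)=\pi_xP(x,y)$. The bigram and unigram losses are
$$L_\star=H(x_{n+1}\mid x_n),\qquad L_{\rm uni}=H(\pi).$$
We call the chain *anti-persistent* if $\mathrm{Cov}(f(x_n),f(x_{n+1}))<0$ for every nonconstant $f:[S]\to\mathbb R$. This condition is open and implies $L_\star<L_{\rm uni}$. It holds, for example, if a token repeats with a common probability below $1/S$ and otherwise moves uniformly. For a binary chain with switching probabilities $p,q$, it is the condition $p+q>1$ of [1].

**Transformer architecture.** Let $E\in\mathbb R^{d\times S}$ have columns $e_x$. For $n\in[N]$,
$$
\begin{aligned}
\mathbf x_n&=e_{x_n}+\mathbf p_n, &&\text{(Embedding)}\\
\mathbf y_n&=\mathbf x_n+\textstyle\sum_{i\le n}\mathrm{att}_{n,i}\,W_V\mathbf x_i, &&\text{(Attention)}\\
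\mathbf z_n&=\mathbf y_n+W_2\,\phi(W_1\mathbf y_n), &&\text{(Feed-forward)}\\
\mathrm{logit}_n&=E^\top\mathbf z_n+b. &&\text{(Linear)}
\end{aligned}
$$
Here $\mathrm{att}_{n,\cdot}$ is the softmax of $\langle W_Q\mathbf x_n,W_K\mathbf x_i\rangle/\sqrt d$ over $i\le n$. The matrices $W_Q,W_K,W_V$ are $d\times d$, and $W_1,W_2^\top$ are $4d\times d$.

This is the architecture of [1], with one tied embedding per token and a smooth activation in place of ReLU. We assume that $\phi\in C^3$ has bounded first three derivatives, $\phi(0)=0$, and $\gamma=\phi'(0)>0$. GELU, SiLU and tanh qualify.

**Loss and training.** Let $\theta$ collect $E$, the $\mathbf p_n$, and the five matrices. As in [1], we use the population loss with the output bias at its optimum:
$$L(\theta)=\min_b\frac1N\sum_{n=1}^N\mathbb E\,\mathrm{CE}(E^\top\mathbf z_n+b,\,x_{n+1})\ \ge\ L_\star .$$
The entries of $\theta_0$ are independent $\mathcal N(0,\kappa^2/d)$, with $\kappa>0$ fixed.

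Write $g_t=\nabla L(\theta_t)$ and $\langle g\rangle_{\beta,t}=\sum_{k=0}^t\beta^{t-k}g_k\big/\sum_{k=0}^t\beta^{t-k}$. Adam [3], with its usual bias correction, is the entrywise update
$$\theta_{t+1}=\theta_t-\eta U_t,\qquad U_t=\frac{\langle g\rangle_{\beta_1,t}}{\sqrt{\langle g^2\rangle_{\beta_2,t}}+\varepsilon},\tag{Adam}$$
where $0/0=0$. We fix $0\le\beta_1<\sqrt{\beta_2}<1$, which includes the default values. Gradient descent with momentum $\beta\in[0,1)$ is
$$\theta_{t+1}=\theta_t-\eta m_t,\qquad m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad m_{-1}=0.\tag{GD}$$

**Our objective.** We address the following question.

> *(Q.1): From the standard initialization, does the full transformer learn the chain, and does the answer depend on the optimizer?*

## 3 Reduced Parameterization

**Motivation.** Adam moves each entry by $O(\eta)$ per step. In $O(1/(\eta d))$ steps, a matrix can therefore change by order one in operator norm, while an embedding changes by only $O(d^{-1/2})$. We describe the loss on the cube
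$$\mathcal C_s=\{\theta:\|\theta-\theta_0\|_\infty\le s/d\},$$
which contains these iterates for a suitable constant $s$.

**Parameterization.** Let $X=(\sqrt d/\kappa)E_0\Pi$, where $E_0$ is the initial embedding. Its rows $X_i$ are independent standard Gaussians in $\mathcal V$. Hidden neuron $j$ has output and input vectors
$$u_j=\sum_i(W_2)_{ij}X_i,\qquad v_j=\sum_i(W_1)_{ji}X_i.$$
Together the neurons produce the logit table
$$Z(\theta)=\gamma\,\Pi E_0^\top W_2W_1E_0\Pi=\frac{c_0}{4d}\sum_{j=1}^{4d}u_jv_j^\top,\qquad c_0=4\gamma\kappa^2.\tag{1}$$
Weight tying and the skip connection add the table $\kappa^2I$. We therefore define
$$\ell(Z)=F(\kappa^2I+Z),\qquad F(M)=\min_b\sum_{x,y}J(x,y)\,\mathrm{CE}(M_{\cdot x}+b,\,y).$$
On $\mathcal Z$, the function $\ell$ is smooth, strictly convex and coercive, and its minimum is $L_\star$ (§A.1).

In §A.3 we list several laws of large numbers that the Gaussian initialization satisfies. A sequence of initializations with $N,d\to\infty$ is *typical* if it obeys them.

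**Lemma 1 (Reduction).** *Along a typical sequence, for each fixed $s$,*
$$\sup_{\mathcal C_s}|L-\ell\circ Z|\to0,\qquad \sup_{\mathcal C_s}\frac1d\big\|\nabla_{W_1,W_2}(L-\ell\circ Z)\big\|_1\to0 .$$

*Proof.* See §A.4.

### 3.1 Loss Landscape with the Reduced Parameterization

Write $R=\nabla\ell(Z)\in\mathcal Z$. We call $Z$ a *critical table* if
$$\Gamma(Z):=\|RZ^\top\|+\|R^\top Z\|=0 .$$
Every stationary point of the factorized loss has a critical table. The minimizer of $\ell$ is critical, and so are suboptimal tables of lower rank such as $Z=0$. We need only the following fact about them.

**Theorem 1 (One critical table per level).** *Fix $\kappa>0$. For Lebesgue-almost every kernel $P$, distinct critical tables have distinct values of $\ell$. If $S=2$, this holds for every $P$.*

*Proof.* See §B.

We call a kernel with this property *$\kappa$-generic*.

## 4 Learning Dynamics

For small steps, Adam follows the sign of the gradient wherever the gradient is not small. Averaging these signs against the Gaussian rows $X_i$ moves each $u_j$ and $v_j$ at unit speed along its own negative gradient. Where that gradient vanishes, we know only a speed limit. This motivates the following definition.

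Fix $B\ge1$. A *normalized flow* is a random pair of $B$-Lipschitz paths $u,v:[0,\infty)\to\mathcal V$ with $(u(0),v(0))\sim\mathcal N(0,\kappa^2I)$ such that, almost surely and for almost every $s$,
$$\|Rv\|\,\dot u=-Rv,\qquad\|R^\top u\|\,\dot v=-R^\top u.\tag{NF}$$
Here $Z(s)=c_0\,\mathbb E[u(s)v(s)^\top]$ and $R(s)=\nabla\ell(Z(s))$. We do not claim uniqueness, and our results hold for all solutions.

**Lemma 2 (Dissipation along the flow).** *For almost every $s$,*
$$\frac{d}{ds}\ell(Z(s))=-c_0D(s),\qquad D=\mathbb E\big[\|Rv\|+\|R^\top u\|\big].$$

*Proof.* The derivative is $c_0\mathbb E[\langle\dot u,Rv\rangle+\langle\dot v,R^\top u\rangle]$. By (NF), $\langle\dot u,Rv\rangle=-\|Rv\|$, whether or not $Rv=0$. The other term is the same. ∎

**Theorem 2 (Global convergence of the flow).** *Let $P$ be $\kappa$-generic. For every $\delta>0$ there is an $s_0$ such that every normalized flow satisfies $\ell(Z(s))\le L_\star+\delta$ for all $s\ge s_0$.*

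*Proof sketch.* The neurons grow at most linearly, so $\Gamma(Z(s))$ is essentially bounded by $CsD(s)$. Since $D$ is integrable, $\Gamma$ tends to zero on time average. By Thm. 1, $R(s)$ then converges on time average to some $R_\infty$. If $R_\infty\ne0$, neurons that start far out near a top singular pair of $R_\infty$ are insensitive to brief excursions of $R$, and they grow forever. They have positive probability, which contradicts the integrability of $D$. The full proof is in §C.

Our main result transfers this to the discrete algorithm on the full transformer.

**Theorem 3 (Adam learns the chain).** *Let $\kappa>0$ and let $P$ be $\kappa$-generic. For every $\delta>0$ there is a $\tau_0$ with the following property. For each $\tau\ge\tau_0$ there are $N_0$ and $h_0>0$ such that, whenever*
$$N_0\le N\le e^{d/4},\qquad 0<\eta\le h_0/d,\qquad 0\le\varepsilon\le\eta,$$
*the iterates of (Adam) satisfy, with probability at least $1-\delta$,*
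$$L(\theta_t)\le L_\star+\delta\qquad\text{for all $t$ with }\ \tau_0\le\eta d\,t\le\tau .$$
*For $S=2$ and every $(p,q)\in(0,1)^2$, one can take*
$$\tau_0=\frac{1}{\kappa\sqrt\gamma}\,\Big|\log\frac{(1-p)(1-q)}{pq}-2\kappa^2\Big|^{1/2}.$$

*Proof.* See §D.

When $\eta d$ is a small constant, the number of steps does not depend on $d$ or $N$.

### 4.1 Gradient Descent from the Same Initialization

**Theorem 4 (Gradient descent learns the unigram).** *Let $\mathcal K$ be a compact set of anti-persistent kernels and let $\beta\in[0,1)$. There is a $\kappa_0>0$ such that the following holds for all $P\in\mathcal K$, $\kappa\le\kappa_0$, $d$ and $N$. With probability at least $1-(N+S+5)e^{-d/2}$, for every $\eta\in(0,1]$, the iterates of (GD) satisfy:*

*(i) $L(\theta_t)\ge L_{\rm uni}$ for all $t\ge0$;*

*(ii) $\theta_t$ converges to a local minimum with loss $L_{\rm uni}$, at which all tokens have the same embedding.*

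*Proof.* See §E.

Thms. 1, 3 and 4 together answer *(Q.1)*.

**Corollary 1 (Separation).** *Fix $\kappa\le\kappa_0$ and $\delta>0$. For almost every $P\in\mathcal K$, and for every $P\in\mathcal K$ if $S=2$, the following holds once $N$ is large and $N\le e^{d/4}$. With probability at least $1-\delta$, Adam reaches loss at most $L_\star+\delta$ in a number of steps independent of $d$ and $N$, while (GD) from the same $\theta_0$, with any $\eta\le1$, never goes below $L_{\rm uni}$.*

**Key insights.** The gap $L_{\rm uni}-L_\star=I(x_n;x_{n+1})$ is all the predictive information in the source. On an anti-persistent chain, the tied skip connection predicts repetition, which is wrong. The model can correct this by erasing the differences between its embeddings or by overriding the skip connection in the feed-forward layer.

Gradient descent erases the differences, and meanwhile its matrices move by only $O(\kappa^2)$ (§E). Adam overrides the skip connection before the embeddings have moved appreciably. For small $\kappa$ this is far from lazy training: by (1), $\|W_2W_1\|_{\rm op}$ must grow from $O(\kappa^2)$ to at least order $\kappa^{-2}$.

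The experiments in [1] list AdamW with $d\le64$ and do exhibit the trap. They do not conflict with Thm. 3, which requires large width.

## 5 Related Works

**(i) Transformers on Markov chains.** The unigram local minimum was found in [2], and [1] computed its basin in a two-parameter binary model. Thm. 4 extends that mechanism to unrestricted weights and any vocabulary, using the standard heavy-ball energy. Chen and Luo [4] study the early phases of gradient flow from small initialization. Choi, Wang and Huang [5] analyze perturbed gradient descent with weight decay for a model consisting only of embeddings. Their tied result concerns kernels whose logit table is positive semidefinite.

**(ii) Adam versus gradient descent.** Kunstner et al. [6] observed that the gap persists at full batch and resembles the gap to sign descent. Separations in convergence rate are known for linear models with imbalanced classes [7, 8]. Other works analyze sign descent on a simplified transformer [9], its escape from saddles in reparameterized models [10], and its insensitivity to differences in scale between parameter blocks [11]. In our setting such a difference decides which loss value is reached. The $1/d$ scaling of Adam's step size for hidden matrices is known from the theory of infinite-width limits [12].

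**(iii) Global convergence of wide networks.** The idea of excluding a suboptimal limit through neurons that escape to infinity is due to Chizat and Bach [13]. Their theorem and its recent extension [14] assume that the flow converges. Zhang and Peyré [15] prove global convergence of gradient flow for two-layer linear networks. For Adam, [16] proves global convergence in the kernel regime, and [17] studies the mean-field dynamics, with rates under a Łojasiewicz inequality. Two further ideas in §C have earlier sources. Weighting the gradient by the size of the parameters comes from the theory of asymptotic critical values [18]. Our escape estimate uses the potential function of fictitious play in games with identical interests [19].

## 6 Conclusion

For a wide weight-tied transformer with long context, the standard initialization suffices for Adam on almost every Markov chain. At small scale, the same initialization leads gradient descent to the unigram on every anti-persistent chain.

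The results concern one layer, a smooth activation, exact gradients and an optimized output bias, and we ran no experiments. Thm. 3 gives any fixed accuracy on a finite time window. Its constants $N_0$ and $h_0$, and $\tau_0$ when $S\ge3$, come from compactness and are not explicit. Thm. 4 does not cover $\eta>1$ or separate step sizes for each layer. Extending Thm. 3 to ReLU, to deeper models, or to the exceptional null set of kernels remains open.

## A Regularity of the loss and proof of Lemma 1

### A.1 The reduced loss

Adding $\mathbf 1a^\top$ to $M$ does not change any softmax, and adding $a\mathbf 1^\top$ only shifts the bias. Hence $F(M)=F(\Pi M\Pi)$, and we may take $b\in\mathcal V$.

The map $(Z,b)\mapsto Z+b\mathbf 1^\top$ is a linear bijection from $\mathcal Z\times\mathcal V$ onto the matrices with columns in $\mathcal V$. On these matrices the expected cross-entropy is coercive and has a positive definite Hessian, because $J>0$. Minimizing over $b$ preserves both properties. By the implicit function theorem, $\ell$ is jointly smooth in $(J,Z)$. Its unique minimizer is
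$$Z_\star=\Pi(\log P)^\top\Pi-\kappa^2\Pi,$$
with the logarithm taken entrywise, and $\ell(Z_\star)=L_\star$.

### A.2 Dimension-free derivative bounds

Let $\|\theta\|_\diamond$ be the maximum of $\|E\|$, of all $\|\mathbf p_n\|$, and of the operator norms of the five matrices. Then $\|\theta\|_\diamond\le\|\theta\|$. Also, $\|\theta\|_\diamond\le2d\|\theta\|_\infty$ when $d\ge S$.

**Lemma 3.** *On $\{\|\theta\|_\diamond\le M\}$, the first three derivatives of $L$ are bounded as multilinear forms in the norm $\|\cdot\|_\diamond$. The bound depends only on $M$, $S$, $\phi$ and a positive lower bound on $\min_x\pi_x$.*

*Proof.* Fix the tokens. Give sequences of vectors the norm $\max_n\|\mathbf x_n\|$, attention scores the sup norm, and attention weights the norm $\max_n\|\mathrm{att}_{n,\cdot}\|_1$. The network is then composed of multilinear maps of bounded norm and two nonlinear maps.

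- The entrywise map $\phi:\ell_2\to\ell_2$ fixes $0$. Its $k$-th derivative has norm at most $\sup|\phi^{(k)}|$, since $\|h_1\odot\dots\odot h_k\|\le\prod_i\|h_i\|$.
- The softmax $\ell_\infty\to\ell_1$ has derivatives bounded independently of the dimension. Indeed, its $k$-th derivative, tested against a bounded vector, is a joint cumulant of $k+1$ bounded random variables.

So the array $f$ of all values $E^\top\mathbf z_n$, over all positions and token sequences, is bounded in sup norm together with its first three derivatives.

Let $\mathcal L(f,b)$ be the averaged cross-entropy. Its derivatives of each positive order are bounded in sup norm. We have $|\mathcal L(f,b)-\mathcal L(0,b)|\le2\|f\|_\infty$, and $\mathcal L(0,\cdot)$ is coercive on $\mathcal V$. Hence the minimizer $b(f)\in\mathcal V$ is bounded. The predicted probabilities are then bounded below, so the Hessian in $b$ is uniformly positive definite on $\mathcal V$. Implicit differentiation bounds the derivatives of $b(f)$, and the chain rule finishes the proof. ∎

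### A.3 Typical initializations

A sequence of initializations with $N,d\to\infty$ is *typical* if the following hold at $\theta_0$.

- **(T1)** $\|\theta_0\|_\diamond\le4\sqrt S\kappa$, $\ E^\top E\to\kappa^2I$, and $\|E^\top W_2\|_\infty\to0$.
- **(T2)** $\|\frac1N\sum_n\mathbf p_n\mathbf p_n^\top\|\to0$ and $\frac1N\sum_n\|\bar{\mathbf p}_n\|\to0$, where $\bar{\mathbf p}_n=\frac1n\sum_{i\le n}\mathbf p_i$.
- **(T3)** In the 2-Wasserstein distance, the empirical law of the $X_i$ tends to $\mathcal N(0,I)$ on $\mathcal V$, and that of the $(u_j,v_j)$ tends to $\mathcal N(0,\kappa^2I)$ on $\mathcal V^2$.

These conditions hold in probability when $N\to\infty$ and $N\le e^{d/4}$, as we now check.

By Gaussian concentration, each embedding has norm at most $2\kappa$, and each matrix has operator norm at most $4\kappa$, each with failure probability at most $e^{-d/2}$. Thus
$$\mathbb P\big(\|\theta_0\|_\diamond>4\sqrt S\kappa\big)\le(N+S+5)e^{-d/2}.\tag{2}$$
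The limit of $E^\top E$ is the law of large numbers. Given a bounded $E$, the $4dS$ entries of $E^\top W_2$ are centered Gaussians of variance $O(1/d)$. This gives (T1).

For (T2), use $\mathbb E\|\frac1N\sum_n\mathbf p_n\mathbf p_n^\top\|^2\le\kappa^4(3/N+1/d)$ and $\mathbb E\|\bar{\mathbf p}_n\|^2=\kappa^2/n$.

For (T3), note that given $X$, all the $u_j$ and $v_j$ are independent $\mathcal N(0,\kappa^2X^\top X/d)$, and $X^\top X/d\to\Pi$. The law of large numbers gives weak convergence and convergence of second moments for both empirical laws.

### A.4 Proof of Lemma 1

All estimates are uniform on $\mathcal C_s$. There $\|\theta\|_\diamond\le C$, and each $e_x$, each $\mathbf p_n$ and each column of $W_2$ lies within $s/\sqrt d$ of its initial value. By (T1), $\|E^\top W_2\|_\infty=o(1)$.

*The activation.* Since $|\phi(h)-\gamma h|\le Ch^2$,
$$\big\|E^\top W_2\big(\phi(W_1\mathbf y_n)-\gamma W_1\mathbf y_n\big)\big\|_\infty\le C\|E^\top W_2\|_\infty\|W_1\mathbf y_n\|^2=o(1).$$
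Hence $E^\top\mathbf z_n=G\mathbf y_n+o(1)$, where $G=E_0^\top(I+\gamma W_2W_1)$ has bounded Frobenius norm.

*The attention.* The scores are $O(d^{-1/2})$, so $\mathrm{att}_{n,i}=(1+o(1))/n$. Let $\hat\pi_n$ be the empirical law of $x_1,\dots,x_n$. With all embeddings evaluated at initialization,
$$E^\top\mathbf z_n=Ge_{x_n}+GW_VE_0\pi+\big[G\mathbf p_n+GW_V\bar{\mathbf p}_n+GW_VE_0(\hat\pi_n-\pi)\big]+o(1).$$
The expected norm of the bracket, averaged over $n$, tends to zero. For its first term, (T2) gives
$$\frac1N\sum_n\|G\mathbf p_n\|^2\le\|G\|^2\,\Big\|\frac1N\sum_n\mathbf p_n\mathbf p_n^\top\Big\|\to0.$$
The second term is also handled by (T2). The third is handled by the ergodic theorem, which gives $\mathbb E\|\hat\pi_n-\pi\|\to0$.

The vector $GW_VE_0\pi$ depends on neither $n$ nor the tokens, so the bias absorbs it. Cross-entropy is Lipschitz in the logits. Therefore
$$L(\theta)=F(GE_0)+o(1)=\ell(Z(\theta))+o(1).$$

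*The gradient.* Put $\Delta=L-\ell\circ Z$. By Lemma 3 and the bilinearity of $Z$, the second derivative of $\Delta$ is bounded in $\|\cdot\|_\diamond$ on $\mathcal C_{s+1}$. Let $\theta\in\mathcal C_s$ and $\|\psi\|_\infty\le1/d$, so that $\|\psi\|_\diamond\le2$. For $a\in(0,1]$, Taylor's formula along $\theta+a\psi$ gives
$$|\langle\nabla\Delta(\theta),\psi\rangle|\le\frac2a\sup_{\mathcal C_{s+1}}|\Delta|+Ca .$$
Take the supremum over $\psi$, pass to the limit along the sequence, and let $a\to0$. ∎

## B Proof of Theorem 1

We use the parametric transversality theorem [20, Ch. 2, §3] in the following form. If $0$ is a regular value of a smooth function $\Phi$ on a product of manifolds $\mathcal J\times\mathcal M$, then for almost every $J\in\mathcal J$ it is a regular value of $\Phi(J,\cdot)$.

Let $\mathcal J$ be the set of positive matrices of total mass one whose row sums equal their column sums. It is an open subset of an affine space. The map $P\mapsto J$ is a diffeomorphism onto $\mathcal J$, so it preserves null sets. The normal space of $\mathcal J$ consists of the matrices with entries $c+f(x)-f(y)$. All of these are annihilated by $M\mapsto\Pi M\Pi$.

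Let $\mathcal M_k\subset\mathcal Z$ be the manifold of tables of rank $k$. Its tangent space at $Z$ is $\{MZ+ZM':M,M'\in\mathcal Z\}$, and
$$\langle R,MZ+ZM'\rangle=\langle RZ^\top,M\rangle+\langle Z^\top R,M'\rangle .$$
So the critical tables of rank $k$ are exactly the critical points of $\ell$ restricted to $\mathcal M_k$.

Fix ranks $k,l$, and set
$$\mathcal M=\{(Z_1,Z_2)\in\mathcal M_k\times\mathcal M_l:Z_1\ne Z_2\},\qquad\Phi(J,Z_1,Z_2)=\ell_J(Z_1)-\ell_J(Z_2).$$
Let $Q_i$ be the kernel predicted by $\kappa^2I+Z_i$ with its optimal bias. The cross-entropy is linear in $J$ and stationary in the bias. Hence the derivative of $\Phi$ in a direction $\dot J$ tangent to $\mathcal J$ is $\langle\dot J,\log Q_2-\log Q_1\rangle$. Moreover,
$$\Pi(\log Q_2-\log Q_1)^\top\Pi=Z_2-Z_1\neq0 .$$
So $\log Q_2-\log Q_1$ is not normal to $\mathcal J$, and $\Phi$ has no critical points.

For almost every $J$, therefore, $\Phi(J,\cdot)$ has no critical point with value $0$. Two distinct critical tables of ranks $k,l$ with equal loss would be such a point. Since there are finitely many pairs of ranks, the first claim follows.

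If $S=2$, then $\mathcal Z$ is one-dimensional, and the only critical tables are $0$ and $Z_\star$. If they differ, then $\ell(0)>\ell(Z_\star)$. ∎

## C Analysis of the normalized flow

### C.1 A compactness lemma

Consider any random pair of $B$-Lipschitz paths with square-integrable initial values. Define $Z$ and $R$ as in (NF), and define the *defect*
$$\mathrm{def}(s)=\mathbb E\int_0^s\Big(\big\|\,\|Rv\|\dot u+Rv\,\big\|+\big\|\,\|R^\top u\|\dot v+R^\top u\,\big\|\Big).$$

**Lemma 4.** *Let $(u^k,v^k)$ be such pairs. Suppose that their initial laws tend to $\mathcal N(0,\kappa^2I)$ in the 2-Wasserstein distance, and that $\mathrm{def}_k(s)\to0$ for every $s$. Then, along a subsequence, $Z^k$ converges locally uniformly to the table $Z$ of a normalized flow.*

*Proof.* By the Arzelà–Ascoli theorem the path laws are tight. By Skorokhod's representation, along a subsequence we may assume that $(u^k,v^k)\to(u,v)$ locally uniformly, almost surely.

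The squared initial values are uniformly integrable, and the paths are $B$-Lipschitz. So the convergence, in sup norm on each bounded interval, also holds in $L^2$. Thus $Z^k\to Z$ and $R^k\to R$ locally uniformly.

Almost surely, $\dot u^k\to\dot u$ and $\dot v^k\to\dot v$ weak-$*$ in $L^\infty(0,s)$. Therefore $\|R^kv^k\|\dot u^k+R^kv^k$ converges weakly in $L^1(0,s)$ to $\|Rv\|\dot u+Rv$, and likewise for the second term. Lower semicontinuity of the norm and Fatou's lemma show that the limit has zero defect. ∎

### C.2 Proof of Theorem 2

Fix a normalized flow. By Lemma 2 and coercivity, $\ell(Z(s))$ decreases to a limit $\ell_\infty$, the path $Z$ stays in a compact set, and
$$\int_0^\infty D(s)\,ds<\infty.\tag{3}$$

**Step 1: $\Gamma$ vanishes on time average.** We have $RZ^\top=c_0\mathbb E[(Rv)u^\top]$ and $R^\top Z=c_0\mathbb E[(R^\top u)v^\top]$. Let $r_0=\max(\|u(0)\|,\|v(0)\|)$, so that $\|u(s)\|,\|v(s)\|\le r_0+Bs$. Split the expectation according to whether $r_0\le s$. Since $R$ is bounded,
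$$\Gamma(Z(s))\le c_0(B+1)\,s\,D(s)+C\,\mathbb E[r_0^2\,\mathbf 1_{r_0>s}].$$
By (3) and the Gaussian tail of $r_0$, the function $\Gamma(Z(s))/s$ is integrable on $[1,\infty)$. Dominated convergence then gives $\frac1s\int_0^s\Gamma(Z(t))\,dt\to0$.

**Step 2: $R$ converges on time average.** The continuous function $\Psi=\Gamma+|\ell-\ell_\infty|$ tends to zero on time average along $Z(s)$. By compactness it has a zero $Z_\infty$. Since $P$ is $\kappa$-generic, this zero is unique.

On the compact set that contains the path, $\Psi$ is bounded away from zero outside any neighborhood of $Z_\infty$. So the fraction of time spent outside that neighborhood tends to zero. Put $R_\infty=\nabla\ell(Z_\infty)$. Then
$$e(s):=\|R(s)-R_\infty\|_{\rm op}\quad\text{satisfies}\quad I(s):=\int_0^se(t)\,dt=o(s).$$
It follows that
$$w(\rho):=\sup_{s\ge0}\frac{I(s)}{\rho+s}\to0\qquad\text{as }\rho\to\infty.\tag{4}$$

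**Step 3: if $R_\infty\ne0$, some neurons escape.** Suppose $R_\infty\neq0$. Choose $0<a<a'<\|R_\infty\|_{\rm op}$ such that $[a,a']$ contains no singular value of $R_\infty$. For $\bar u,\bar v\in\mathcal V$, define
$$q=-\bar u^\top R_\infty\bar v,\qquad \mathcal G=\|R_\infty\bar v\|+\|R_\infty^\top\bar u\|-2q .$$
Suppose $\|\bar u\|,\|\bar v\|\le1$ and $q>0$. Then $\mathcal G\ge0$ by the Cauchy–Schwarz inequality. Equality forces $\bar u,\bar v$ to be unit vectors with $R_\infty\bar v=-q\bar u$ and $R_\infty^\top\bar u=-q\bar v$, which makes $q$ a singular value. By compactness, there is therefore a $c>0$ such that
$$\mathcal G\ge c\quad\text{whenever}\quad\|\bar u\|,\|\bar v\|\le1+c\ \text{ and }\ q\in[a,a'].\tag{5}$$
Let $K=2B(B+1)$. By (4), we can fix $\rho>0$ so large that $w=w(\rho)$ satisfies
$$B^3w/a\le c,\qquad Kw<\min(c,\,a'-a).\tag{6}$$

Along a path, put $\lambda=\rho+s$, $\bar u=u/\lambda$ and $\bar v=v/\lambda$, and let $q(s)$ and $\mathcal G(s)$ be the corresponding values. Consider the event
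$$\Omega=\{\|u(0)\|<\rho,\ \|v(0)\|<\rho,\ q(0)>a'\}.$$
It is defined by a nonempty open set of initial values, so it has positive probability. On $\Omega$ we always have $\|\bar u\|,\|\bar v\|\le B$. By (NF),
$$-\langle\dot u,R_\infty v\rangle\ \ge\ \|Rv\|-Be\|v\|\ \ge\ \|R_\infty v\|-(B+1)e\|v\|,$$
and similarly for $-\langle\dot v,R_\infty^\top u\rangle$. Differentiating $q=-u^\top R_\infty v/\lambda^2$ therefore gives
$$\dot q\ge\frac{\mathcal G-Ke}{\lambda}.\tag{7}$$

We claim that $q(s)>a$ for all $s$, almost surely on $\Omega$. If not, let $s_2$ be the first time at which $q=a$. Let $s_1<s_2$ be the last earlier time at which $q=a'$.

We first check the norm condition in (5). If $Rv\ne0$ and $R^\top u\ne0$, both speeds equal one. At any other time in $[0,s_2]$ we have $u^\top Rv=0$, and so
$$a\le q=\bar u^\top(R-R_\infty)\bar v\le B^2e .$$
Thus both speeds are at most $1+B^3e/a$ almost everywhere on $[0,s_2]$. Integrating and using (6) gives $\|\bar u\|,\|\bar v\|\le1+B^3w/a\le1+c$ on this interval. Hence (5) applies on $[s_1,s_2]$.

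Let $\Lambda=\int_{s_1}^{s_2}ds/\lambda$. Integration by parts gives
$$\int_{s_1}^{s_2}\frac e\lambda\,ds=\Big[\frac I\lambda\Big]_{s_1}^{s_2}+\int_{s_1}^{s_2}\frac I{\lambda^2}\,ds\le w(1+\Lambda).$$
Integrating (7) now yields $a-a'\ge(c-Kw)\Lambda-Kw\ge-Kw$. This contradicts (6), and the claim follows.

**Step 4: escape is impossible.** On $\Omega$, the claim gives $\|R_\infty\bar v\|\ge q/\|\bar u\|\ge a/B$. Hence
$$\|Rv\|\ge\lambda\,(a/B-Be).$$
Since $I(s)=o(s)$, the set of times at which $e\le a/(2B^2)$ has infinite measure. At those times $D\ge\mathbb P(\Omega)\,\rho a/(2B)$, which contradicts (3). So $R_\infty=0$, and convexity gives $\ell_\infty=L_\star$.

**Step 5: uniformity.** Suppose that for each $k$ some normalized flow has $\ell(Z^k(k))>L_\star+\delta$. By monotonicity, $\ell(Z^k(s))>L_\star+\delta$ for all $s\le k$. Lemma 4 then gives a normalized flow with $\ell(Z(s))\ge L_\star+\delta$ for all $s$, contradicting Step 4. So some $s_0$ works for all flows, and monotonicity extends the bound to all $s\ge s_0$. ∎

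### C.3 The binary case

Let $S=2$. Identify $\mathcal V$ with $\mathbb R$ through the unit vector $(1,-1)/\sqrt2$. Then $Z(0)=0$ and
$$Z_\star=\tfrac12\log\frac{(1-p)(1-q)}{pq}-\kappa^2 .$$
If $Z_\star=0$, the loss is optimal from the start. Otherwise let $\sigma=\operatorname{sign}Z_\star$.

Until $Z$ reaches $Z_\star$, we have $\operatorname{sign}R=-\sigma$. So $h=\sigma uv$ satisfies $\dot h=|u|+|v|\ge2\sqrt{|h|}$. In particular $h$ never decreases. On the event $h(0)>0$, which has probability $1/2$, we get $h(s)-h(0)\ge s^2$. Hence $\sigma Z(s)\ge c_0s^2/2$ up to the hitting time.

Thus $Z$ reaches $Z_\star$ by the time
$$s_0=\sqrt{|Z_\star|/(2\gamma\kappa^2)},\tag{8}$$
and it stays there by Lemma 2.

## D From Adam to the normalized flow

### D.1 Adam follows the sign of the gradient

In $\langle\cdot\rangle_{\beta,t}$, the weight of index $k$ lies between $(1-\beta)\beta^{t-k}$ and $\beta^{t-k}$. By the Cauchy–Schwarz inequality,
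$$\|U_t\|_\infty\le A:=\big[(1-\beta_2)(1-\beta_1^2/\beta_2)\big]^{-1/2}.$$
Thus $\theta_t\in\mathcal C_{A\tau}$ whenever $\eta dt\le\tau$.

For scalars $g$ and $U$, define $\chi(g,U)=\big|\,|g|U-g\,\big|$. This vanishes when $U=\operatorname{sign}g$. It is $(A+1)$-Lipschitz in $g$ when $|U|\le A$.

**Lemma 5.** *Take a typical sequence with $\eta d\to0$ and $0\le\varepsilon\le\eta$. Let $\tilde g_t=\nabla(\ell\circ Z)(\theta_t)$. For each fixed $\tau$, uniformly over $\eta dt\le\tau$,*
$$\sum_\alpha\chi(\tilde g_{t,\alpha},U_{t,\alpha})=o(d),$$
*where $\alpha$ ranges over the $8d^2$ entries of $W_1$ and $W_2$.*

*Proof.* Fix an entry, and write $\hat m=\langle g\rangle_{\beta_1,t}$ and $\hat r=\langle g^2\rangle_{\beta_2,t}^{1/2}$. Since $(\hat r+\varepsilon)U_t=\hat m$,
$$|g_t|U_t-g_t=(|g_t|-\hat r-\varepsilon)U_t+(\hat m-g_t).$$
Both $|\hat m-g_t|$ and $\big|\hat r-|g_t|\big|$ are at most $\sum_{k\le t}\beta_2^{(t-k)/2}|g_k-g_t|$. The first bound uses $\beta_1\le\sqrt{\beta_2}$. The second uses the triangle inequality in the weighted $\ell_2$ norm.

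By Lemma 3,
$$\|g_k-g_t\|_1=d\sup_{\|\psi\|_\infty\le1/d}\langle g_k-g_t,\psi\rangle\le Cd\,\|\theta_k-\theta_t\|_\diamond\le C\eta d^2(t-k).$$
Summing over the entries gives $\sum_\alpha\chi(g_{t,\alpha},U_{t,\alpha})\le C(\eta+\varepsilon)d^2=o(d)$. By Lemma 1 and the Lipschitz property of $\chi$, we may replace $g_t$ with $\tilde g_t$. ∎

### D.2 Signs average to unit vectors

Let $\nu=\mathbb E|\mathcal N(0,1)|\approx0.80$.

**Lemma 6.** *There is a function $\zeta(K)$, tending to zero as $K\to\infty$, with the following property. Along a typical sequence and for each fixed $K$,*
$$\Big\|\frac{\|z\|}d\sum_iU_iX_i-\nu z\Big\|\le\frac Kd\sum_i\chi(\langle X_i,z\rangle,U_i)+\big(\zeta(K)+o(1)\big)\|z\|,$$
*uniformly over $z\in\mathcal V$ and $U_1,\dots,U_d\in[-A,A]$.*

*Proof.* By homogeneity we may take $\|z\|=1$. By (T3), we can couple a uniform index $i\in[d]$ with a standard Gaussian $Y\in\mathcal V$ so that $\mathbb E\|X_i-Y\|=o(1)$.

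We have $\mathbb E[\operatorname{sign}\langle Y,z\rangle\,Y]=\nu z$. Therefore
$$
\begin{aligned}
\|\mathbb E[U_iY]-\nu z\|&\le\mathbb E\big[\|Y\|\,|U_i-\operatorname{sign}\langle Y,z\rangle|\big]\\
&\le K\,\mathbb E\chi(\langle Y,z\rangle,U_i)+(A+1)\,\mathbb E\big(\|Y\|-K|\langle Y,z\rangle|\big)_+ .
\end{aligned}
$$
Call the last term $\zeta(K)$. It does not depend on $z$, by rotation invariance, and it tends to zero by dominated convergence. Replacing $Y$ with $X_i$ in the other two terms costs at most $(A+K(A+1))\,\mathbb E\|X_i-Y\|=o(1)$. ∎

### D.3 Proof of Theorem 3

Take $B=2A$. Let $s_0$ be given by Thm. 2 with accuracy $\delta/2$, and put $\tau_0=s_0/\nu$. For $S=2$, use (8). Since $2\nu>1$, the value of $\tau_0$ stated in the theorem is at least $s_0/\nu$.

Suppose that the conclusion fails for some $\tau\geq\tau_0$. Then there is a sequence of instances with
$$N\to\infty,\qquad N\le e^{d/4},\qquad\eta d\to0,\qquad\varepsilon\le\eta,$$
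each of which fails with probability greater than $\delta$. Conditions (T1)–(T3) hold in probability. So, after dropping finitely many instances, we can choose a failing initialization for each one in such a way that the resulting sequence is typical. The rest of the argument is deterministic.

Assign step $t$ the time $s=\nu\eta dt$, and interpolate linearly. Let $(u,v)$ be the path of a uniformly chosen neuron. By (1), its table at step $t$ is $Z(\theta_t)$.

Write $U_{ij}$ for the entries of $U_t$ that belong to $W_2$. During step $t$,
$$\dot u_j=-\frac1{\nu d}\sum_iU_{ij}X_i .$$
Hence $\|\dot u_j\|\le(A/\nu)\|X^\top X/d\|_{\rm op}^{1/2}\le B$ for large $d$. The same holds for $\dot v_j$, with the entries that belong to $W_1$.

By (1),
$$\frac{\partial(\ell\circ Z)}{\partial(W_2)_{ij}}=\frac{\gamma\kappa^2}d\langle X_i,Rv_j\rangle,\qquad\frac{\partial(\ell\circ Z)}{\partial(W_1)_{ji}}=\frac{\gamma\kappa^2}d\langle X_i,R^\top u_j\rangle .$$
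Lemma 5 thus gives $d^{-2}\sum_{i,j}\chi(\langle X_i,Rv_j\rangle,U_{ij})\to0$, uniformly on bounded time intervals.

Apply Lemma 6 with $z=Rv_j$ and average over $j$. The average of $\|Rv_j\|$ is bounded on bounded intervals. Passing to the limit and then letting $K\to\infty$ gives
$$\frac1{4d}\sum_j\big\|\,\|Rv_j\|\dot u_j+Rv_j\,\big\|\to0$$
at the start of each step, uniformly on bounded intervals. Within a step, $\dot u_j$ is constant, and $R$ and $v_j$ change by $o(1)$. The same argument applies to $\dot v_j$. So $\mathrm{def}(s)\to0$ for every $s$.

By (T3) and Lemma 4, along a subsequence the tables converge locally uniformly to the table $Z(\cdot)$ of a normalized flow. By Lemma 1 and Thm. 2,
$$L(\theta_t)=\ell\big(Z(\nu\eta dt)\big)+o(1)\le L_\star+\delta/2+o(1),$$
uniformly over $\tau_0\le\eta dt\le\tau$. This contradicts the choice of failing initializations. ∎

## E Proof of Theorem 4

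Split $\theta$ orthogonally as $(\xi,\omega)$, where $\xi=E\Pi$. The component $\omega$ contains $E(I-\Pi)$ and all other parameters. Constants in this section depend only on $\mathcal K$, $S$, $\phi$ and $\beta$.

**The unigram subspace.** Up to multiples of $\mathbf 1$, the logits are $\xi^\top\mathbf z_n+b$. At $\xi=0$, the optimal bias predicts $\pi$, and $\mathbf z_n$ does not depend on the tokens. The gradient of the cross-entropy in the logits then has mean zero at every position, because $x_{n+1}\sim\pi$. Hence
$$L(0,\omega)=L_{\rm uni},\qquad\nabla L(0,\omega)=0\qquad\text{for all }\omega.\tag{9}$$
In particular, the Hessian at $(0,\omega)$ vanishes outside its $\xi\xi$ block.

**Curvature near the origin.** At $\omega=0$ we have $L=F(\xi^\top\xi)$, and $\nabla F(0)=\pi\pi^\top-J^\top$. If $f_i\in\mathcal V$ are the rows of $\xi$, then
$$L(\xi,0)=L_{\rm uni}-\sum_i\mathrm{Cov}\big(f_i(x_n),f_i(x_{n+1})\big)+O(\|\xi\|^4).$$
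By anti-persistence and the compactness of $\mathcal K$, there is a $\mu>0$ such that, for all $f\in\mathcal V$,
$$\mu\|f\|^2\le-\mathrm{Cov}(f(x_n),f(x_{n+1}))\le\mathrm{Var}_\pi f\le\tfrac14(\max f-\min f)^2\le\tfrac12\|f\|^2 .$$
So the $\xi\xi$ block of $\nabla^2L(0)$ has its spectrum in $[2\mu,1]$.

By Lemma 3 and $\|\cdot\|_\diamond\le\|\cdot\|$, there is an $r\in(0,1]$ such that, on the convex set $\mathcal U=\{\|\theta\|_\diamond\le r\}$,
$$\|\nabla^2L\|_{\rm op}\le\tfrac32,\qquad\nabla_\xi^2L\succeq\mu I .$$
If $(\xi,\omega)\in\mathcal U$, then the segment joining it to $(0,\omega)$ lies in $\mathcal U$. Taylor's formula on this segment, with (9) and Lemma 3, gives
$$\frac\mu2\|\xi\|^2\le L-L_{\rm uni}\le\|\xi\|^2,\qquad\mu\|\xi\|\le\|\nabla L\|\le2\|\xi\|,\qquad\|\nabla_\omega L\|\le C\|\xi\|^2.\tag{10}$$

**A decreasing energy.** Define
$$V_t=L(\theta_t)-L_{\rm uni}+\frac{\eta\beta}{2(1-\beta)}\|m_{t-1}\|^2 .$$
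From $(1-\beta)g_t=m_t-\beta m_{t-1}$ we get
$$\langle g_t,m_t\rangle\ge\|m_t\|^2+\frac\beta{2(1-\beta)}\big(\|m_t\|^2-\|m_{t-1}\|^2\big).$$
If $\theta_t,\theta_{t+1}\in\mathcal U$, then $L(\theta_{t+1})\le L(\theta_t)-\eta\langle g_t,m_t\rangle+\frac34\eta^2\|m_t\|^2$. For $\eta\le1$, these two inequalities give
$$V_{t+1}\le V_t-\frac\eta4\|m_t\|^2.\tag{11}$$

**The iterates stay in $\mathcal U$.** Put $a=\|\theta_0\|_\diamond$, and suppose that $\theta_0,\dots,\theta_t\in\mathcal U$. By (10) and (11), $0\le V_k\le a^2$ for all $k\le t$. Hence
$$\|\xi_k\|+\|g_k\|+\|m_k\|\le Ca\quad(k\le t),\qquad\eta\sum_{k<t}\|m_k\|^2\le4a^2 .$$
Since $\mu\|\xi_k\|\le\|g_k\|\le(\|m_k\|+\|m_{k-1}\|)/(1-\beta)$, we obtain
$$\eta\sum_{k<t}\|\xi_k\|^2\le Ca^2,\qquad\sum_{k<t}\|\omega_{k+1}-\omega_k\|\le\eta\sum_{k<t}\|\nabla_\omega L(\theta_k)\|\le Ca^2.\tag{12}$$
Therefore
$$\|\theta_{t+1}\|_\diamond\le\|\xi_t\|+a+\|\omega_t-\omega_0\|+\eta\|m_t\|\le C_1a,$$
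where $C_1\ge1$ does not depend on $t$ or $\eta$.

Choose $\kappa_0=r/(8\sqrt S\,C_1)$. By (2), with the stated probability we have $C_1a\le r/2$. By induction, $\|\theta_t\|_\diamond\le r/2$ for all $t$.

Statement (i) now follows from (10). By (12), $\xi_t\to0$ and $\omega_t$ converges. The limit lies in the interior of $\mathcal U$, where $L\ge L_{\rm uni}$, and its loss is $L_{\rm uni}$ by (9). It is therefore a local minimum, which proves (ii). ∎
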